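# Sample Complexity of Multicalibration When Levels Are Released in Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilevel property is defined one level at a time: first a mean and then a variance, or first a quantile and then a conditional value at risk. The optimal learner for such a property fits all $k$ levels together, using $\widetilde\Theta(\varepsilon^{-(k+2)})$ samples. We ask whether the levels can also be *learned* one at a time. Each release must be published before the later levels, or the outcomes they need, are available. It can never be revised, and the full prediction vector must end up jointly multicalibrated.

An exactly multicalibrated first release may have no acceptable extension. We show that extendable releases can nevertheless be learned, and we determine their cost under regularity conditions. With $\varepsilon^{-\kappa}$ groups and $\kappa\ge2$, the sample complexity is $\widetilde\Theta(\varepsilon^{-(k+3)})$ for every schedule with at least two releases. Thus the first freeze costs a factor $1/\varepsilon$, and further freezes cost at most logarithmic factors. For two releases and every $\kappa>0$, the exponent is $k+2+\min\{1,\kappa/2\}$. We apply the results to a quantile learned from censored data and later supplemented by CVaR, and to outcomes added after deployment.

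## 1 Introduction

A multicalibrated predictor is unbiased on each group in a family $\mathcal G$, conditionally on its own output [8]. Some properties can be calibrated only together with others, as variance needs the mean and conditional value at risk (CVaR) needs a quantile [10, 14]. Lu, Balasubramanian, Podkopaev and Kasiviswanathan [12] study chains of $k$ such properties, with every level calibrated conditionally on the whole prediction vector. They prove that the sample complexity is $\widetilde\Theta(\varepsilon^{-(k+2)})$ for polynomially many groups.

Their levels are ordered, but their learner produces them simultaneously. This is not always possible. A hospital can estimate the median length of stay after a short follow-up, while tail risk must wait until the long stays have ended. It may later start recording a new outcome. By then other systems depend on the published predictions, and it would like to append coordinates without changing the old ones.

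The obstacle is that a new coordinate splits the old prediction cells, and the old levels must stay calibrated on the pieces. For example, let $X$ be uniform on $\{\pm1\}^2$, and take as groups the whole square and its four halves $\{x_i=\pm1\}$. Let $Y\in\{-1,0,1\}$ satisfy
$$
\mathbb E[Y\mid X=x]=\frac{x_1x_2}{4},\qquad v(x):=\mathbb E[Y^2\mid X=x]=\frac12+\frac{x_1+x_2}{8}.
$$
The mean prediction $P_1\equiv0$ is exactly multicalibrated. Suppose we append a possibly randomized variance prediction $P_2\in[0,1]$ and obtain joint error $\varepsilon$. Since $v$ is a linear combination of groups,
$$
\mathbb E(P_2-v(X))^2=\mathbb E[(P_2-v(X))(P_2-Y^2)]=O(\varepsilon).
$$
But $x_1x_2=32(v(x)-\frac12)^2-1$. Testing the mean residual against $32(P_2-\frac12)^2-1$ therefore gives $\frac14\le O(\sqrt\varepsilon)$. Every extension has constant error, however much data is used to build it.

A release must therefore prepare for levels that its learner has not seen. We ask whether this can be done, and with how many samples.

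### 1.1 Main Results

Split the levels into $m$ consecutive blocks, released in order. With at most $\varepsilon^{-\kappa}$ groups, the total sample complexity is as follows.

| Releases | Groups | Sample complexity |
|---|---|---|
| $m=1$, from [12] | $\kappa>0$ | $\widetilde\Theta(\varepsilon^{-(k+2)})$ |
| $m=2$ | $\kappa>0$ | $\widetilde\Theta(\varepsilon^{-(k+2+\min\{1,\kappa/2\})})$ |
| any $2\le m\le k$ | $\kappa\ge2$ | $\widetilde\Theta(\varepsilon^{-(k+3)})$ |

**Lower Bound.** With $B\ge C\log^3(1/\varepsilon)$ binary groups, the first release alone needs
$$
\widetilde\Omega\bigl(\varepsilon^{-(k+2)}\min\{\sqrt B,\ 1/\varepsilon\}\bigr)
$$
samples (Theorem 3.2). This holds even if that release is a single mean and the later releases are handed the true distribution. The polynomial dependence on $B$ contrasts with the additive term $\varepsilon^{-2}\log B$ of simultaneous learning.

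**Upper Bound.** One learner uses $\widetilde O(\varepsilon^{-(k+3)}\log(2|\mathcal G|))$ samples per release, knowing nothing about the later levels except their schedule (Theorem 4.2). The last two releases need fewer samples, which gives the second row of the table.

**Canonical Properties.** For $\kappa\ge2$, learning a quantile from censored data and adding CVaR later costs $\widetilde\Theta(\varepsilon^{-5})$, against $\widetilde\Theta(\varepsilon^{-4})$ for learning them together. Section 5 also treats outcomes that are recorded one after another.

Our learner is not claimed to run in polynomial time. For $m\ge3$ and $\kappa<2$ our bounds do not match: they place the exponent between $k+2+\kappa/2$ and $k+3$.

### 1.2 Proof Overview

**Lower Bound.** As in [2, 12], contexts carry hidden signs and threshold groups tie the predictions to a grid with spacing about $1/Q\approx\varepsilon$. We plant each sign twice. It appears faintly in level $1$, and more strongly in level $k$, which the first sample cannot see.

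Each grid cell holds $M$ contexts. A random sign pattern on them has Walsh coefficients of total size about $\sqrt M$. Hence $O(M)$ groups force level $k$ to reveal the pattern once its amplitude is about $\sqrt M/Q$. The signs can then be read from the prediction vector, so joint calibration forces level $1$ to track them too. Level $1$ was frozen, so the first learner must already have found them. There is room for $Q^k/\sqrt M$ cells, hence $Q^k\sqrt M$ signs, and each costs $Q^2$ samples.

**Upper Bound.** A natural plan is to calibrate each release against the level sets of all predictors that later releases might output. A predictor can move by $\Delta/\varepsilon$ when the test it responds to moves by $\Delta$, so this plan risks a polynomial loss at every release.

We pass *value functions* backward instead. To eliminate a level, we replace a calibration test by the value of a game in which that level is predicted. The result is a concave function of the earlier residuals, and it depends on the test with a constant Lipschitz factor. Each release controls tangent planes of these functions, which can be estimated from data. Taking a tangent costs a factor $Q$, but that factor is not passed to earlier releases.

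By itself this would give the exponent $k+4$. To save the last power, we restrict each game to a coarse grid or to three points of a dyadic interval. At a typical prediction, a test then has to be known only on a ball of radius about $1/Q$.

### 1.3 Related Work

**Multicalibration and Sample Complexity.** The closest work is [12], whose error metric and lower-bound assumptions we adopt. It builds on the rates for means of Collina, Lu, Noarov and Roth [2] and on their Walsh groups [1]. Joint calibration of two levels goes back to [10, 14]. These learners control all coordinates at once. We know of no earlier bounds for irrevocable releases.

**Revising or Strengthening a Predictor.** Calibeating and recalibration [5, 9] start from a given forecast but may replace it. Outcome indistinguishability and supersimulators [3, 4] produce predictors that withstand tests built from the predictor itself. That idea is related to the natural plan above, but those works do not consider appended coordinates.

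**Online Methods.** Playing a no-regret learner over tests against a minimax forecaster follows [11, 13], and the conversion to a batch predictor follows [2, 12]. Hedging between two predictions at which a test has opposite signs is standard [7]. We use the sequential complexities of [15, 16]. Lemma 4.5 is a vector-valued form of their covering argument, in the spirit of [6].

**Organization.** Section 2 defines staged learning. The lower bound is in Section 3, the upper bound in Section 4, and the examples in Section 5.

## 2 Basic Setup

### 2.1 Multilevel Properties and Multicalibration Error

We use the definitions of [12]. All spaces are standard Borel, and $k\ge2$ is fixed. Let $\mathcal M$ be a class of outcome laws, and let $\Gamma$ map $\mathcal M$ into a product $\mathcal P=\prod_j\mathcal P_j$ of compact intervals. Level $j$ has a residual $R_j(p_{<j},p_j,y)$. We write $R_j(p_{<j},p_j,\mu)$ for its mean under $\mu$, and require
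$$
R_j(\Gamma_{<j}(\mu),q,\mu)=0\iff q=\Gamma_j(\mu).
$$
A distribution of $(X,Y)$ is *compatible* if the conditional law $\mu_X$ of $Y$ lies in $\mathcal M$ almost surely.

A randomized predictor $\Pi$ draws $P\sim\Pi_X$, independently of $Y$ given $X$. For a finite family $\mathcal G$ of $[0,1]$-valued groups, its error is
$$
\operatorname{MCErr}(\Pi)=\max_{g\in\mathcal G}\sum_{j=1}^k\mathbb E\,\bigl|\mathbb E[g(X)R_j(P_{\le j},Y)\mid P]\bigr|.
$$
In particular, for every bounded measurable $\beta$,
$$
\bigl|\mathbb E[\beta(P)g(X)R_j(P_{\le j},Y)]\bigr|\le\|\beta\|_\infty\operatorname{MCErr}(\Pi).\tag{1}
$$

### 2.2 Staged Learners

A *schedule* is a sequence $0=k_0<k_1<\dots<k_m=k$. At release $i$, a measurable function $O_i(Y)$ of the outcome is recorded. The residuals $R_1,\dots,R_{k_i}$ depend on $y$ only through $O_i(y)$.

A *staged learner* starts with $\mathcal G$, $\varepsilon$ and the schedule. At release $i$ it is told $R_1,\dots,R_{k_i}$ and receives $n_i$ fresh independent copies of $(X,O_i(Y))$. It outputs a predictor $\Pi^i$ of the first $k_i$ levels, subject to the following rule:

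> For every $x$, the marginal of $\Pi^i_x$ on the first $k_{i-1}$ coordinates equals $\Pi^{i-1}_x$.

The learner may remember anything from earlier releases. By the rule, a prediction already issued can be extended by sampling from a conditional law.

The learner *succeeds* if $\operatorname{MCErr}(\Pi^m)\le\varepsilon$. By Jensen's inequality, each earlier release then also has error at most $\varepsilon$ for its own levels. The *staged sample complexity* is the least $\sum_in_i$ that permits success with probability $2/3$ for every context space, compatible distribution and group family within the budget.

## 3 The Lower Bound

### 3.1 Regularity Assumptions

**Assumption 3.1 (Witness Family with an Unseen Level).** There are a nondegenerate compact rectangle $\mathcal R_0\subset\operatorname{int}\mathcal P$, laws $\mu_v\in\mathcal M$ for $v\in\mathcal R_0$, and constants $c_0,C_0>0$ such that, for all $v,v'\in\mathcal R_0$, $p\in\mathcal P$ and $j$:

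1. $\Gamma(\mu_v)=v$.
2. $c_0|p_j-v_j|\le\operatorname{sgn}(p_j-v_j)R_j(v_{<j},p_j,\mu_v)\le C_0|p_j-v_j|$.
3. $|R_j(p_{<j},p_j,\mu_v)-R_j(v_{<j},p_j,\mu_v)|\le C_0\sum_{i<j}|p_i-v_i|$.
4. $D_{\rm KL}(\mu_v\|\mu_{v'})\le C_0\|v-v'\|_2^2$.
5. The law of $O_1(Y)$ under $\mu_v$ does not depend on $v_k$.

Conditions 1–4 are Assumption 3.1 of [12]. Condition 5 says that the last level is invisible at the first release. Something must be hidden, since a learner with all residuals and all outcomes could fit every level at once and publish marginals.

### 3.2 Main Result

**Theorem 3.2 (Lower Bound for the First Release).** Suppose $m\ge2$ and Assumption 3.1 holds. There are constants $c_1,C_1>0$ with the following property. For all sufficiently small $\varepsilon$ and all $B\ge C_1\log^3(1/\varepsilon)$, there are a finite context space, at most $B$ binary groups, and finitely many compatible distributions such that any staged learner succeeding on each with probability $2/3$ has
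$$
n_1\ge\frac{c_1}{(\varepsilon\log(1/\varepsilon))^{k+2}}\,\min\Bigl\{\sqrt B,\ \frac1{\varepsilon\log(1/\varepsilon)}\Bigr\}.
$$
This remains true if the learner knows all residual functions from the start and is told the distribution after its first release.

In the proof, $\gamma>0$ is a small constant chosen last. The letter $C$ denotes constants that depend on $k,\mathcal R_0,c_0,C_0$ but not on $\gamma$.

### 3.3 The Candidate Distributions

Let $Q$ be the largest power of two with $\varepsilon\log Q\le\gamma^3/Q$. Let $M$ be the largest power of four with $M\le\min\{Q^2,B\}/4$. Put $Q_j=Q$ for $j<k$ and $Q_k=Q/\sqrt M\ge2$. A context is a pair
$$
x=(a,z),\qquad a\in\prod_{j=1}^k\{0,\dots,Q_j-1\},\qquad z\in\{0,\dots,M-1\}.
$$
There are $N=Q^k\sqrt M$ contexts.

Let $b_j(0)<\dots<b_j(Q_j-1)$ be evenly spaced across the middle third of the $j$th side of $\mathcal R_0$. Set
$$
\eta_1=\gamma^2/Q,\qquad \eta_k=\gamma/Q_k,\qquad\eta_j=0\quad(1<j<k).
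$$
Then
$$
\varepsilon\log Q\le\gamma\eta_1,\qquad\eta_1\le\eta_1\sqrt M=\gamma\eta_k.\tag{2}
$$
For $\theta\in\{\pm1\}^N$, put $v_j(x)=b_j(a_j)+\eta_j\theta(x)$. For small $\gamma$ we have $v(x)\in\mathcal R_0$. Under $\mathsf D_\theta$, the context is uniform and $Y\mid X=x\sim\mu_{v(x)}$.

Let $\psi_\ell(z)=(-1)^{\langle\ell,z\rangle}$ be the Walsh functions, where the inner product is between binary expansions. Expand $\theta(a,z)=\sum_{\ell<M}\hat\theta_\ell(a)\psi_\ell(z)$. Call $\theta$ *flat* if
$$
\max_{a,\ell}|\hat\theta_\ell(a)|\le\sqrt{2\log(200N)/M}.
$$
By Hoeffding's inequality and a union bound over the $N$ coefficients, a uniform $\theta$ is flat with probability at least $0.99$.

### 3.4 The Group Family

We quote a result of [1] in the form given in [12, Lemma 3.3].

**Lemma 3.3 (Walsh Approximation).** There is a universal $C_W$ such that, for each power of two $Q'\ge2$ and each $\gamma\in(0,1)$, some set $\mathcal S$ of at most $C_W\gamma^{-2}\log^3(Q'+1)$ nonzero indices has the following property. Every function
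$$
S(u)=\tfrac12\bigl[\operatorname{sgn}(t_--u)+\operatorname{sgn}(t_+-u)\bigr],\qquad t_-\le t_+,
$$
on $\{0,\dots,Q'-1\}$ is uniformly within $\gamma$ of a function $\widehat S=\sum_{\ell\in\mathcal S\cup\{0\}}\beta_\ell(S)\psi_\ell$, and $\sum_\ell\sup_S|\beta_\ell(S)|\le C_W\log(Q'+1)$.

Let $\mathcal S_j$ be this set for $Q'=Q_j$. The groups are:

- the constant $1$;
- the functions $(1\pm\psi_\ell(a_j))/2$ for $j\le k$ and $\ell\in\mathcal S_j$;
- the functions $(1\pm\psi_\ell(z))/2$ for $1\le\ell<M$.

There are at most $B/2+C\gamma^{-2}\log^3Q\le B$ of them when $C_1$ is large. Each nonconstant Walsh function above is a difference of two groups, so (1) holds for it with an extra factor $2$.

### 3.5 From Multicalibration to Prediction Accuracy

Fix $\theta$ and a predictor of all $k$ levels whose error under $\mathsf D_\theta$ is at most $\varepsilon$. Write $X=(a,z)$ and $R_j=R_j(P_{\le j},Y)$. Define the error and the overshoot at level $j$ by
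$$
e_j=|P_j-v_j(X)|,\qquad f_j=\bigl(|P_j-b_j(a_j)|-\eta_j\bigr)_+.
$$
They satisfy $f_j\le e_j\le f_j+2\eta_j$. Let $E_j$ and $F_j$ be their expectations, and put $E_{<j}=\sum_{i<j}E_i$.

**Lemma 3.4 (Two Tests for One Level).** For small $\gamma$ and every $j$,
$$
F_j\le C(\varepsilon\log Q+\gamma\eta_j+E_{<j}).\tag{3}
$$
For every $\{\pm1\}$-valued function $\chi$ of $(X,P)$,
$$
E_j\le C\bigl(|\mathbb E[\chi R_j]|+\eta_j\,\mathbb P[\chi\ne\theta(X)]+F_j+E_{<j}\bigr).\tag{4}
$$

*Proof.* Let $\bar R=R_j(v_{<j}(X),P_j,\mu_{v(X)})$. It has the sign of $P_j-v_j(X)$, and $c_0e_j\le|\bar R|\le C_0e_j$. Against a weight that is a function of $(X,P)$ bounded by $2$, replacing $R_j$ by $\bar R$ changes the expectation by at most $2C_0E_{<j}$.

For (3), take
$$
S=\tfrac12\bigl[\operatorname{sgn}(P_j-\eta_j-b_j(a_j))+\operatorname{sgn}(P_j+\eta_j-b_j(a_j))\bigr].
$$
If $f_j>0$, then $S$ is the sign of $\bar R$. If $f_j=0$, then $S\bar R\ge0$. Thus $S\bar R\ge c_0f_j$ always. For fixed $P_j$, Lemma 3.3 applies to $S$ as a function of $a_j$, and (1) gives $|\mathbb E[\widehat SR_j]|\le C\varepsilon\log Q$. Therefore
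$$
c_0F_j\le C\varepsilon\log Q+2C_0E_{<j}+C_0\gamma(F_j+2\eta_j).
$$
For small $\gamma$, the term $C_0\gamma F_j$ is absorbed on the left.

For (4), write $|\bar R|=-\chi\bar R+2(\chi\bar R)_+$. If $\chi=\theta(X)$ and $\chi\bar R>0$, then $v_j(X)$ lies between $b_j(a_j)$ and $P_j$, so $e_j=f_j$. It follows that
$$
(\chi\bar R)_+\le C_0\bigl(f_j+2\eta_j\mathbf 1\{\chi\ne\theta(X)\}\bigr).
$$
Take expectations and use $c_0e_j\le|\bar R|$. ∎

The next step carries information from the last level back to the first. From here on, the sign of zero is taken to be $+1$.

**Proposition 3.5 (The First Level Reveals the Signs).** If $\theta$ is flat and $\gamma$ is small enough, then
$$
\mathbb P\bigl[\operatorname{sgn}(P_1-b_1(a_1))\ne\theta(X)\bigr]\le\tfrac1{20}.
$$

*Proof.* **The prediction identifies the cell.** Apply (3) for $j=1,\dots,k$ in order and use (2). This gives
$$
F_1\le C\gamma\eta_1,\qquad E_{<k}\le C\eta_1\le C\gamma\eta_k,\qquad F_k\le C\gamma\eta_k,\qquad E_k\le C\eta_k.
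$$
Let $\hat a_j$ index the value of $b_j$ nearest to $P_j$. The spacing of $b_j$ is at least $1/(CQ_j)$, so Markov's inequality gives
$$
\mathbb P[\hat a\ne a]\le C\sum_jQ_jE_j\le C\gamma.
$$

**The last level identifies the sign.** Take $\chi=\theta(\hat a,z)=\sum_\ell\hat\theta_\ell(\hat a)\psi_\ell(z)$. Its coefficients are functions of $P$. Flatness, (1) and (2) give
$$
|\mathbb E[\chi R_k]|\le C\varepsilon\sqrt{M\log Q}\le C\gamma\eta_k.
$$
Also $\chi=\theta(X)$ whenever $\hat a=a$. Thus (4) gives $E_k\le C\gamma\eta_k$.

**The first level must follow.** Take $\chi'=\operatorname{sgn}(P_k-b_k(\hat a_k))$. If $\hat a=a$ and $\chi'\ne\theta(X)$, then $e_k\ge\eta_k$. Hence $\mathbb P[\chi'\ne\theta(X)]\le C\gamma$. Since $\chi'$ is a function of $P$ alone, $|\mathbb E[\chi'R_1]|\le\varepsilon$. Now (4) at level $1$ gives $E_1\le C\gamma\eta_1$.

The event in the proposition implies $e_1\ge\eta_1$, so its probability is at most $C\gamma$. Choose $\gamma$ so that this is at most $1/20$. ∎

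### 3.6 Proof of the Main Theorem

Draw $\theta$ uniformly and run the learner. Draw a fresh uniform context $X$ and a prediction from $\Pi^1_X$. Guess $\theta(X)$ by $\operatorname{sgn}(P_1-b_1(a_1))$.

The law of $(X,P_1)$ is the same under $\Pi^1$ and $\Pi^m$. So Proposition 3.5 applies whenever $\theta$ is flat and the learner succeeds. The guess is therefore wrong with probability at most $\frac1{100}+\frac13+\frac1{20}<0.4$.

The guess uses only the first sample, so we can apply Assouad's argument. Flipping $\theta$ at one context changes $v_1$ there by $2\eta_1$. It also changes $v_k$, which does not affect the record. By conditions 4 and 5 and data processing, the two laws of the first sample have divergence at most $4C_0n_1\eta_1^2/N$. By Pinsker's inequality, the guess is wrong with probability at least
$$
\tfrac12\Bigl(1-\sqrt{2C_0n_1\eta_1^2/N}\Bigr).
$$
Comparing the two bounds gives $n_1\ge N/(50C_0\eta_1^2)=\Omega(Q^{k+2}\sqrt M)$. Finally, $Q\asymp1/(\varepsilon\log(1/\varepsilon))$ and $\sqrt M\ge\frac14\min\{Q,\sqrt B\}$. This proves Theorem 3.2. ∎

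## 4 The Upper Bound

### 4.1 Regularity Assumptions and Main Result

Let $\mathcal L$ be the set of $1$-Lipschitz functions $\rho$ on $[0,1]$ with $\rho(0)\le0\le\rho(1)$. Its members are bounded by $1$ in absolute value.

**Assumption 4.1 (Lipschitz Residuals).** Each $\mathcal P_j$ is $[0,1]$, and $|R_j|\le1$. For every $\mu\in\mathcal M$ and every prefix $p_{<j}$, the function $q\mapsto R_j(p_{<j},q,\mu)$ belongs to $\mathcal L$.

Other intervals, bounds and Lipschitz constants reduce to these by rescaling, which changes $\varepsilon$ by a constant factor.

**Theorem 4.2 (Upper Bound for Every Schedule).** There is a staged learner that succeeds with probability at least $2/3$ for every property satisfying Assumption 4.1, every compatible distribution and every finite $\mathcal G$. It uses
$$
n_i=\widetilde O\bigl(A_i\,\varepsilon^{-(k+2)}\log(2|\mathcal G|)\bigr),\qquad
A_i=\begin{cases}1,&i=m,\\ \min\{\sqrt{|\mathcal G|},\,1/\varepsilon\},&i=m-1,\\ 1/\varepsilon,&i<m-1.\end{cases}
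$$
The hidden factor is polylogarithmic in $\varepsilon^{-1}\log(2|\mathcal G|)$, with constants depending only on $k$.

In this section $|\cdot|$ is the $\ell_\infty$ norm on vectors, and $C$ depends only on $k$. Let $Q$ be the least power of two with $Q\ge42k^2/\varepsilon$. Put $h=1/Q$ and $\Lambda=\{0,h,\dots,1\}$. For $q\in\Lambda$, let $\omega(q)$ be the largest power of two that divides $Qq$ and is at most $Q$. Then
$$
\sum_{q\in\Lambda}\omega(q)=2Q+\tfrac Q2\log_2Q.\tag{5}
$$

### 4.2 Eliminating One Level

Let $\mathcal C_j$ be the set of concave $1$-Lipschitz functions on $\mathbb R^j$ that vanish at the origin, with the topology of locally uniform convergence. Thus $\mathcal C_0=\{0\}$.

For $w\in\mathcal C_j$, put $\tilde w(u)=\mathbb E\,w(u+\xi)$, where $\xi$ is uniform on $[-h,h]^j$. The function $\tilde w$ is concave, $1$-Lipschitz and continuously differentiable. It satisfies $\tilde w(0)\le0$ and $\nabla\tilde w(u)=\mathbb E\nabla w(u+\xi)$. Define
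$$
\operatorname{Tan}(w;u,r)=\tilde w(u)+\nabla\tilde w(u)\cdot(r-u).
$$
This is linear in $w$ and affine in $r$. It equals $w(r)$ when $w$ is linear.

In the next lemma, $w_q$ is the test applied to the residual vector when level $j$ predicts $q$.

**Lemma 4.3 (Elimination).** Let $j\ge1$, and let $s\ge h$ be an integer power of two. For $q\in\Lambda$, let
$$
s_q\ge8\max\bigl\{s,\ \min\{1,s\omega(q)\}\bigr\}.
$$
There is a map $\Phi_s$ from families $w=(w_q)_{q\in\Lambda}$ in $\mathcal C_j$ to $\mathcal C_{j-1}$ with two properties.

**(a) Stability.** For all families $w,w'$,
$$
\sup_{|u|\le s}|\Phi_sw(u)-\Phi_sw'(u)|\le40\max_q\sup_{|u|\le s_q}|w_q(u)-w'_q(u)|.
$$

**(b) Extension.** Given $w$ and $U\in\mathbb R^{j-1}$ with $|U|\le s-h$, one can draw a pair $(q,U')\in\Lambda\times\mathbb R^j$ with $|U'|\le s_q-h$ such that
$$
\mathbb E\operatorname{Tan}\bigl(w_q;U',(r,\rho(q))\bigr)\le\operatorname{Tan}(\Phi_sw;U,r)+7h
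$$
for all $r\in\mathbb R^{j-1}$ and all $\rho\in\mathcal L$. The law of the pair is a Borel function of $(w,U)$.

*Proof.* **The construction.** Put $\varphi_q=\tilde w_q-\tilde w_q(0)$, and write its argument as $(u,t)\in\mathbb R^{j-1}\times\mathbb R$. Let $d=\max\{h,h/s\}$.

We define several *menus*. A menu $I$ has a set $N_I\subseteq\Lambda$ of predictions, a compact convex set $K_I\subset\mathbb R^{N_I}$ of residual profiles containing $0$, and a penalty $\lambda_I\ge0$.

- The *coarse menu* has $N_*=d\mathbb Z\cap[0,1]$, $K_*=\{\rho|_{N_*}:\rho\in\mathcal L\}$ and $\lambda_*=0$.
- Each dyadic interval $I\subseteq[0,1]$ with $2h\le|I|\le d$ gives a *local menu*. The set $N_I$ consists of its endpoints and midpoint. With $\tau_I=s|I|/h$, which lies in $[\,|I|,1]$, put
$$
K_I=\Bigl\{v:\ \max_qv_q-\min_qv_q\le|I|,\ \ |v|\le2\tau_I\Bigr\},
$$
$$
\alpha_I=\max_{t=\pm\tau_I}\ \min_{q\in N_I}\varphi_q(0,t),\qquad\lambda_I=9(\alpha_I+3s)_+.
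$$

Define
$$
V_I(u)=\max_{v\in K_I}\min_{q\in N_I}\varphi_q(u,v_q),\qquad V=\min_I(V_I+\lambda_I),\qquad\Phi_sw=V-V(0).
$$
Maximizing a jointly concave function over a convex set of some of its arguments preserves concavity. So each $V_I$ is concave and $1$-Lipschitz, and $\Phi_sw\in\mathcal C_{j-1}$.

**Stability.** On the coarse menu, $s\omega(q)\ge1$ and $|v_q|\le1$. On a local menu, $\omega(q)\ge|I|/(2h)$, so $\tau_I\le2s\omega(q)$. In both cases,
$$
|v_q|\le4\min\{1,s\omega(q)\}\le s_q/2\qquad(q\in N_I,\ v\in K_I).\tag{6}
$$
Also $h\le s\le s_q/8$. Hence computing $V(u)$ for $|u|\le s$ uses $w_q$ only on the ball of radius $s_q$. Changing every $w_q$ on that ball by at most $\delta$ changes the relevant values of $\varphi_q$ and $V_I$ by at most $2\delta$, and $\lambda_I$ by at most $18\delta$. Subtracting $V(0)$ doubles the total. This proves (a).

**The value at the origin.** We show that $V(0)\le6h$. Let $f_q=\partial_j\varphi_q(0)\in[-1,1]$, so that $\varphi_q(0,t)\le f_qt$ by concavity. Call a dyadic interval $I$ with $h\le|I|\le d$ a *crossing* if $f$ has opposite signs at its endpoints and $|f|\ge3h/|I|$ at both. A crossing has length at least $4h$.

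Suppose there is a crossing, and let $I$ be a shortest one. Its endpoints show that $\alpha_I\le-3h\tau_I/|I|=-3s$, so $\lambda_I=0$. Some $q\in N_I$ has $|f_q|<6h/|I|$, since otherwise one half of $I$ would be a crossing. Take any $v\in K_I$. If $|v_q|\le|I|$, then $f_qv_q\le6h$. If not, all entries of $v$ have the same sign, and $f_{q'}v_{q'}\le0$ at one endpoint $q'$. Thus $V_I(0)\le6h$.

Suppose there is no crossing, and take $\rho\in\mathcal L$. There are neighbors $q<q'$ in $N_*$ with $\rho(q)\le0\le\rho(q')$. Both values have magnitude at most $d$. If $f_q\rho(q)$ and $f_{q'}\rho(q')$ both exceeded $3h$, then $[q,q']$ would be a crossing. Thus $V_*(0)\le3h$.

**A minimizing menu handles every residual.** Fix $|u|\le s$ and let $I$ attain the minimum defining $V(u)$. By the minimax theorem, $\sum_q\pi_q\varphi_q(u,v_q)$ has a saddle point $(\pi,v^*)$ on $\Delta(N_I)\times K_I$, with value $V_I(u)$. Optimality of $v^*$ gives
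$$
\sum_q\pi_q\,\partial_j\varphi_q(u,v_q^*)\,(v_q-v_q^*)\le0\tag{7}
$$
for $v\in K_I$. We claim that (7) also holds for $v=\rho|_{N_I}$ with $\rho\in\mathcal L$. For the coarse menu this is immediate.

For a local menu, note that $V(u)\le6h+s\le7s$. Also $V_I(u)\ge-s$, because $0\in K_I$. So $\lambda_I\le8s$, and hence $\alpha_I<-2s$. Suppose an entry of $v^*$ equals $2\tau_I$. Then every entry is at least $\tau_I$. Choose $q\in N_I$ with $\varphi_q(0,\tau_I)<-2s$. Concavity and $\varphi_q(0,0)=0$ give $\varphi_q(0,v_q^*)<-2s$. Therefore
$$
V_I(u)\le\varphi_q(u,v^*_q)<-s,
$$
a contradiction. The value $-2\tau_I$ is excluded in the same way.

Thus $|v^*|<2\tau_I$. Since $\rho$ varies by at most $|I|$ on $N_I$, a small step from $v^*$ toward $\rho|_{N_I}$ stays in $K_I$. This proves the claim.

**Extension.** Put $\ell=\sum_q\pi_q\nabla_{<j}\varphi_q(u,v_q^*)$. For every $r$ and every $v$ satisfying (7),
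$$
\sum_q\pi_q\Bigl[\varphi_q(u,v_q^*)+\nabla\varphi_q(u,v_q^*)\cdot(r-u,\ v_q-v_q^*)\Bigr]\le V_I(u)+\ell\cdot(r-u).\tag{8}
$$
By concavity, the left side is at least $\min_q\varphi_q(r,v_q)$. Maximizing over $v\in K_I$ and adding $\lambda_I$ gives $V(r)\le V(u)+\ell\cdot(r-u)$ for all $r$. Hence $\ell=\nabla V(u)$ wherever $V$ is differentiable.

Now draw $u=U+\xi$ with $\xi$ uniform on $[-h,h]^{j-1}$. Almost surely $V$ is differentiable at $u$. Draw $q\sim\pi$ and set $U'=(u,v_q^*)$. By (6), $|U'|\le s_q/2\le s_q-h$.

Write $b=\Phi_sw$. We have $\tilde w_q(0)\le0$ and $V_I(u)\le V(u)\le b(u)+6h$. Applying (8) to $v=\rho|_{N_I}$ gives
$$
\begin{aligned}
\mathbb E\operatorname{Tan}\bigl(w_q;U',(r,\rho(q))\bigr)&\le\mathbb E\bigl[b(u)+\nabla b(u)\cdot(r-u)\bigr]+6h\\
&=\operatorname{Tan}(b;U,r)-\mathbb E[\nabla b(u)\cdot\xi]+6h.
\end{aligned}
$$
Since $|\nabla b(u)\cdot\xi|\le h$, this is (b).

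For measurability, take the first minimizing menu in a fixed order and its lexicographically least saddle point. The saddle sets are compact and have closed graph, so this choice is Borel. ∎

### 4.3 Tests for Future Levels

For $p\in\Lambda^j$ with $0\le j\le k$, define the radius
$$
s(p)=8^j\min\Bigl\{1,\ h\prod_{i\le j}\omega(p_i)\Bigr\}.
$$
The choices $s=s(p)$ and $s_q=s(p,q)$ satisfy the hypothesis of Lemma 4.3. Indeed, $s(p,q)\ge8s(p)$, and $s(p,q)$ equals either $8^{j+1}$ or $8s(p)\omega(q)$. By (5), the average radius is small:
$$
\sum_{p\in\Lambda^k}s(p)\le CQ^{k-1}\log^kQ.\tag{9}
$$

A *level-$j$ test* $W$ assigns a function $W_{x,p}\in\mathcal C_j$, measurably, to each context $x$ and each $p\in\Lambda^j$. At a context $x$ we use the seminorm
$$
\|W_x\|=\max_p\sup_{|u|\le s(p)}|W_{x,p}(u)|.
$$
Define a level-$(j-1)$ test by $(\Phi W)_{x,p}=\Phi_{s(p)}\bigl((W_{x,(p,q)})_{q}\bigr)$. By Lemma 4.3(a), $\Phi$ is $40$-Lipschitz at each context.

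Let $\mathcal W_m$ consist of the level-$k$ tests
$$
W_{x,p}(u)=\tfrac1k\,g_p(x)\,\sigma_p\cdot u,\qquad g_p\in\mathcal G,\quad\sigma_p\in\{\pm1\}^k.
$$
Going backward through the schedule, set
$$
\mathcal W_{i-1}=\Phi^{\,k_i-k_{i-1}}(\operatorname{conv}\mathcal W_i),
$$
where $\operatorname{conv}$ means finite convex combinations. Then $\mathcal W_0=\{0\}$. These classes do not depend on the property, so the learner can form them before its first release.

A *move* at release $i$ is a pair $\zeta=(x,\nu)$. Here $\nu$ is a law on triples $(p,u,r)$ with $p\in\Lambda^{k_i}$, $|u|\le s(p)-h$ and $|r|\le1$. The *gain* of a test is
$$
G_W(\zeta)=\int\operatorname{Tan}(W_{x,p};u,r)\,d\nu.
$$
It is linear in $W$. A partial derivative of $\tilde w$ is an average of difference quotients of $w$ with step $2h$. Therefore
$$
|G_W(\zeta)|\le C,\qquad|G_W(\zeta)-G_{W'}(\zeta)|\le CQ\,\|W_x-W'_x\|.\tag{10}
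$$

### 4.4 The Complexity of the Tests

A tree of depth $T$ in a set $Z$ is a sequence of maps $z_t(\epsilon)=z_t(\epsilon_1,\dots,\epsilon_{t-1})$ into $Z$, where $\epsilon\in\{\pm1\}^T$.

Let $\mathcal H$ be a class of maps from $Z$ to a seminormed space. A $\delta$-cover on a tree is a set of trees in that space such that, for every $f\in\mathcal H$ and every $\epsilon$, one of them is within $\delta$ of $f(z_t(\epsilon))$ along $\epsilon$ for all $t$. Let $H_T(\delta,\mathcal H)$ be the logarithm of the least cover size, maximized over trees. For real-valued classes, put
$$
\operatorname{Rad}_T(\mathcal H)=\sup_z\ \mathbb E_\epsilon\sup_{f\in\mathcal H}\sum_{t=1}^T\epsilon_tf(z_t(\epsilon)).
$$
This is unchanged by taking the convex hull. Let $\operatorname{fat}_\delta(\mathcal H)$ be the largest depth of a tree $z$ for which some real tree $y$ has the following property: for each $\epsilon$, some $f\in\mathcal H$ has $\epsilon_t(f(z_t(\epsilon))-y_t(\epsilon))\ge\delta/2$ for all $t$.

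**Lemma 4.4 (Rakhlin, Sridharan and Tewari [15, 16]).** Let $\mathcal H\subseteq[-1,1]^Z$ and $\alpha,\delta\in(0,1]$.

1. $\operatorname{Rad}_T(\mathcal H)\le4\alpha T+12\sqrt T\int_\alpha^1\sqrt{H_T(t,\mathcal H)}\,dt$.
2. $H_T(\delta,\mathcal H)\le\min\{T,\operatorname{fat}_\delta(\mathcal H)\}\log(2eT/\delta)$.
3. If $\mathcal H$ and $Z$ are finite, one can choose $f_t\in\operatorname{conv}\mathcal H$ from $z_1,\dots,z_{t-1}$ so that $\max_{f\in\mathcal H}\sum_t(f(z_t)-f_t(z_t))\le2\operatorname{Rad}_T(\mathcal H)$ for every sequence.
4. If $\mathcal H$ is finite and $(Z_t)$ is adapted to $(\mathcal F_t)$, then $\mathbb E\max_{f\in\mathcal H}\sum_t\bigl(\mathbb E[f(Z_t)\mid\mathcal F_{t-1}]-f(Z_t)\bigr)\le2\operatorname{Rad}_T(\mathcal H)$.

In part 2, the bound with $T$ is the trivial one obtained by rounding all values. We apply the lemma to classes bounded by $C$ after rescaling.

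We view a test as the map $x\mapsto W_x$. In this subsection, $\widetilde O$ hides constants and powers of $\log(QT/\delta)$ that depend only on $k$.

**Lemma 4.5 (Convex Hulls).** Let $\mathcal W$ be a class of level-$j$ tests and let $D\ge h^2$. If $H_T(\delta,\mathcal W)=\widetilde O(D/\delta^2)$ for all $T$ and all $\delta\le1$, then the same holds for $\operatorname{conv}\mathcal W$.

*Proof.* Let $\mathcal H$ be the real-valued class $(x,p,u)\mapsto W_{x,p}(u)$, restricted to $|u|\le s(p)$. Covers of $\mathcal W$ give covers of $\mathcal H$. Part 1 of Lemma 4.4 with $\alpha=h/T$ gives
$$
\operatorname{Rad}_T(\operatorname{conv}\mathcal H)=\operatorname{Rad}_T(\mathcal H)=\widetilde O(\sqrt{DT}).
$$
For $t=\min\{T,\operatorname{fat}_\delta(\operatorname{conv}\mathcal H)\}$, the definition of shattering gives $t\delta/2\le\operatorname{Rad}_t(\operatorname{conv}\mathcal H)$. Hence $t=\widetilde O(D/\delta^2)$, and part 2 gives $H_T(\delta,\operatorname{conv}\mathcal H)=\widetilde O(D/\delta^2)$.

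To return to tests, choose a $\delta$-net of each ball $|u|\le s(p)$. This gives $J\le(CQ/\delta)^k$ pairs $(p,u)$ in total. Given a tree of contexts, replace each node $x$ by $J$ consecutive layers listing the triples $(x,p,u)$. Let only the last sign in each block determine the next context.

Take a $\delta$-cover of $\operatorname{conv}\mathcal H$ on this tree, and fix all the other signs to $+1$. Each covering tree now supplies values at all $J$ pairs at every original node. Extend these values by nearest neighbors. Tests are $1$-Lipschitz in $u$, so
$$
H_T(2\delta,\operatorname{conv}\mathcal W)\le H_{TJ}(\delta,\operatorname{conv}\mathcal H)=\widetilde O(D/\delta^2).\qquad∎
$$

**Proposition 4.6 (Complexity of the Gains).** Let $\mathcal H_i=\{G_W:W\in\mathcal W_i\}$ and $L=\log(2|\mathcal G|)$. With $A_i$ as in Theorem 4.2,
$$
\operatorname{Rad}_T(\mathcal H_i)=\widetilde O\Bigl(\sqrt{TA_iQ^kL}\Bigr).
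$$

*Proof.* We have $\log|\mathcal W_m|\le CQ^kL$, which settles $i=m$ by part 1 of Lemma 4.4.

The class $\operatorname{conv}\mathcal W_m$ is a product over the cells $p\in\Lambda^k$. The factor at $p$ is the convex hull of at most $2^k|\mathcal G|$ tests of seminorm at most $s(p)$. These finitely many tests have entropy zero at scales $\delta\ge s(p)$, and at most $kL$ at smaller scales. So Lemma 4.5 applies with $D=s(p)^2L$.

The same factor consists of functions $\sum_gg(x)\,c_g\cdot u$ with $\sum_g\|c_g\|_1\le1$. Covering the coefficients bounds its entropy by $k|\mathcal G|\log(C/\delta)$. Adding over cells gives
$$
H_T(\delta,\operatorname{conv}\mathcal W_m)=\widetilde O\Bigl(\sum_{p\in\Lambda^k}\min\bigl\{|\mathcal G|,\ s(p)^2L/\delta^2\bigr\}\Bigr).\tag{11}
$$

At the cost of doubling $\delta$, the nodes of a cover can be taken to be arrays of functions in $\mathcal C_j$. We can then apply $\Phi$ or the gain to each node. Thus $\Phi$ changes the scale of a cover by a constant factor. By (10), passing to gains changes it by a factor $CQ$.

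Use the second term of each minimum in (11), together with $s(p)\le8^k$ and (9). This bounds (11) by $\widetilde O(Q^{k-1}L/\delta^2)$. Both $\Phi$ and convex hulls preserve this bound, so it holds for every $\mathcal W_i$. Hence
$$
H_T(\delta,\mathcal H_i)=\widetilde O(Q^{k+1}L/\delta^2).
$$
Alternatively, bound each minimum by the geometric mean of its terms. Then (9) bounds (11) by $\widetilde O(Q^{k-1}\sqrt{|\mathcal G|L}/\delta)$. No further convex hull is needed to form $\mathcal W_{m-1}$, so
$$
H_T(\delta,\mathcal H_{m-1})=\widetilde O\bigl(Q^k\sqrt{|\mathcal G|L}/\delta\bigr).
$$
Apply part 1 of Lemma 4.4 with $\alpha=1/T$ to these two estimates. ∎

### 4.5 The Staged Learner and Its Sample Complexity

After release $i$, the learner holds a rule that draws a pair $(P,U)\in\Lambda^{k_i}\times\mathbb R^{k_i}$ given $x$, with $|U|\le s(P)-h$. It publishes only the law of $P$. The vector $U$ records where tangents are taken. Before the first release both vectors are empty.

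We first make the online problem finite. The class $\mathcal W_i$ is totally bounded in $\sup_x\|W_x\|$, because it arises from a finite set through convex hulls and Lipschitz maps. Choose a finite $\mathcal N_i\subseteq\mathcal W_i$ whose gains approximate those of every member uniformly within $h$. Round each gain vector $(G_W(\zeta))_{W\in\mathcal N_i}$, within $h$, to one of finitely many attained vectors. Part 3 of Lemma 4.4 then gives a measurable strategy choosing $W_t\in\operatorname{conv}\mathcal N_i$ such that, for every sequence of moves,
$$
\max_{W\in\mathcal N_i}\sum_{t=1}^T\bigl(G_W(\zeta_t)-G_{W_t}(\zeta_t)\bigr)\le2\operatorname{Rad}_T(\mathcal H_i)+2hT.\tag{12}
$$

**Algorithm 1 (Release $i$).** Let $T=n_i$. For $t=1,\dots,T$:

1. Obtain $W_t$ from the strategy in (12).
2. Define rule $t$ as follows. Given $x$, draw $(P,U)$ from the rule of release $i-1$. For $j=k_{i-1}+1,\dots,k_i$, apply Lemma 4.3(b) to $U$ and the family $\bigl((\Phi^{k_i-j}W_t)_{x,(P,q)}\bigr)_q$. Append the resulting $q$ to $P$ and replace $U$ by $U'$.
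3. Read the $t$th observation. Let $\nu_t$ be the law of $(P,U,R_{\le k_i}(P,Y_t))$ when $(P,U)$ follows rule $t$ at $X_t$. Give the move $\zeta_t=(X_t,\nu_t)$ to the strategy.

The rule of release $i$ is the uniform mixture of rules $1,\dots,T$.

Step 3 needs only $O_i(Y_t)$ and the residuals announced so far. Every rule starts with a draw from the preceding release and only appends coordinates to $P$. So this is a staged learner.

*Proof of Theorem 4.2.* Given the training data, draw a fresh $(X,Y)$ and draw $(P,U)$ from the rule of release $i$. Put
$$
\Delta_i=\sup_{W\in\mathcal W_i}\mathbb E\operatorname{Tan}\bigl(W_{X,P};U,R_{\le k_i}(P,Y)\bigr).
$$
Then $\Delta_0=0$. The tests in $\mathcal W_m$ are linear in $u$, so
$$
k\Delta_m=\sum_{p\in\Lambda^k}\max_{g\in\mathcal G}\bigl\|\mathbb E[g(X)\mathbf 1\{P=p\}R_{\le k}(p,Y)]\bigr\|_1\ge\operatorname{MCErr}(\Pi^m).\tag{13}
$$

Fix a release $i$. Let $\mathcal F_{t-1}$ contain the earlier releases and the first $t-1$ rounds of this one. Put $\bar G_t(W)=\mathbb E[G_W(\zeta_t)\mid\mathcal F_{t-1}]$. The observations are independent copies and the output is a uniform mixture, so
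$$
\Delta_i=\sup_{W\in\mathcal W_i}\frac1T\sum_t\bar G_t(W).
$$

The tangent is affine in its last argument, and $(P,U)$ is independent of $Y$ given $X$. In $\bar G_t(W_t)$ we may therefore replace each residual by its mean under $\mu_X$. Now apply Lemma 4.3(b) for $j=k_i$ down to $k_{i-1}+1$. At each step, condition on $X$ and the preceding draws, and take
$$
r=R_{<j}(P_{<j},\mu_X),\qquad\rho=R_j(P_{<j},\cdot,\mu_X)\in\mathcal L.
$$
The test that remains is $\Phi^{k_i-k_{i-1}}W_t$, which lies in $\mathcal W_{i-1}$. Hence
$$
\bar G_t(W_t)\le\Delta_{i-1}+7(k_i-k_{i-1})h.\tag{14}
$$

Use the net $\mathcal N_i$, then part 4 of Lemma 4.4, then (12):
$$
\begin{aligned}
T\,\mathbb E\Delta_i&\le hT+2\operatorname{Rad}_T(\mathcal H_i)+\mathbb E\max_{W\in\mathcal N_i}\sum_tG_W(\zeta_t)\\
&\le3hT+4\operatorname{Rad}_T(\mathcal H_i)+\mathbb E\sum_t\bar G_t(W_t).
\end{aligned}
$$
By Proposition 4.6, some $T=\widetilde O(A_iQ^{k+2}L)$ has $\operatorname{Rad}_T(\mathcal H_i)\le hT$. Together with (14), this gives
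$$
\mathbb E\Delta_i\le\mathbb E\Delta_{i-1}+7(k_i-k_{i-1})h+7h.
$$
Summing over releases gives $\mathbb E\Delta_m\le14kh$. By (13), the expected error is at most $14k^2h\le\varepsilon/3$. Markov's inequality completes the proof. ∎

The maximum over groups in (13) is inside the sum over cells, so the learner also achieves swap multicalibration.

**Corollary 4.7 (Matching Rates).** Suppose Assumptions 3.1 and 4.1 hold, and allow $\lceil\varepsilon^{-\kappa}\rceil$ groups for a fixed $\kappa>0$. If $m=2$, or if $m\ge2$ and $\kappa\ge2$, then the staged sample complexity is
$$
\widetilde\Theta\bigl(\varepsilon^{-(k+2+\min\{1,\kappa/2\})}\bigr).
$$

*Proof.* Combine Theorems 3.2 and 4.2. ∎

## 5 Canonical Instantiations

### 5.1 A Censored Quantile, Then CVaR

Fix $0<\tau<c<1$. Let $\mathcal M$ contain the laws on $[0,1]$ that have density in $[\frac12,2]$ and give $[0,c]$ mass at least $\tau$. Use $\mathcal P=[0,c]\times[0,1/(1-\tau)]$ and
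$$
R_1(q,y)=\mathbf 1\{y\le q\}-\tau,\qquad R_2(q,r,y)=r-q-\frac{(y-q)_+}{1-\tau}.
$$
The first release predicts the $\tau$-quantile from outcomes censored at $c$. Its record is $y$ if $y\le c$, and a censoring symbol otherwise. The second release sees complete outcomes and adds CVaR.

**Corollary 5.1.** For every $\kappa>0$, the staged sample complexity is $\widetilde\Theta(\varepsilon^{-(4+\min\{1,\kappa/2\})})$.

*Proof.* Both residuals are bounded, and their means are Lipschitz in the current prediction. We have $R_1(0,\mu)<0\le R_1(c,\mu)$ and $0\le q+(y-q)_+/(1-\tau)\le1/(1-\tau)$. So Assumption 4.1 holds after rescaling.

For the witness family, use the densities
$$
1+\lambda_1\bigl(y-\tfrac c2\bigr)\mathbf 1\{y\le c\}+\lambda_2\bigl(y-\tfrac{1+c}2\bigr)\mathbf 1\{y>c\}
$$
with $\lambda$ near zero. On $[0,c]$ the distribution function is $q-\lambda_1q(c-q)/2$. The quantile therefore equals $v_1$ exactly when
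$$
\lambda_1=\frac{2(v_1-\tau)}{v_1(c-v_1)}.
$$
For fixed $\lambda_1$, CVaR is affine in $\lambda_2$ with slope $(1-c)^3/(12(1-\tau))>0$. Hence $\lambda$ is a smooth function of $v$ on a small rectangle around $(\tau,\frac{1+\tau}2)$. This gives condition 1 of Assumption 3.1.

Condition 2 follows from the density bounds and the identity $R_2(v_1,r,\mu_v)=r-v_2$. Condition 3 holds because $R_2$ is Lipschitz in $q$. Condition 4 follows by bounding the Kullback–Leibler divergence by the $\chi^2$ divergence. The censored record has a law that depends only on $\lambda_1$, hence only on $v_1$, which is condition 5. Apply Corollary 4.7. ∎

### 5.2 Outcomes Added after Deployment

Let $\Gamma'$ and $\Gamma''$ be properties of outcomes $Y'$ and $Y''$. Suppose each satisfies Assumption 4.1 and conditions 1–4 of Assumption 3.1. Let $\Gamma$ list the levels of $\Gamma'$ followed by those of $\Gamma''$, with $k$ levels in total. Allow every joint law whose marginals are admissible.

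**Corollary 5.2.** If $Y''$ is not recorded at the first release, then the rates of Corollary 4.7 hold for $\Gamma$.

*Proof.* Assumption 4.1 is checked one level at a time. For Assumption 3.1, take products of the two witness families. Conditions 1–3 are inherited, and divergences add. The law of $Y'$ does not depend on the last level. ∎

For example, a bounded mean satisfies the hypotheses with Bernoulli witnesses. For $\kappa\ge2$, the means of $k$ outcomes recorded one after another therefore cost $\widetilde\Theta(\varepsilon^{-(k+3)})$ samples. Mean and mean absolute deviation on $[0,1]$ also qualify, with the witness family of [12, Section 5.1]. Releasing that pair and later appending the mean of a new outcome costs $\widetilde\Theta(\varepsilon^{-6})$, against $\widetilde\Theta(\varepsilon^{-5})$ for a simultaneous release.

**Remark 5.3 (Unannounced Levels).** The same cost arises when the whole outcome is recorded but the last level has not been announced. In the hard instance for $k$ means, take the outcome to be $(X,Y_1,\dots,Y_{k-1})$, and let the last level be the mean of $v_k(X)$. The expected residuals and the divergence bound for the first sample are unchanged, so the proof of Theorem 3.2 applies.
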